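# Inference at the Optimal Rate in Non-stationary High-Dimensional VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop Granger causality tests for high-dimensional vector autoregressions (VARs) whose precision grows with the persistence of the causing variable. Lag-augmented post-double selection gives standard inference under unit roots, but only at rate $T^{-1/2}$. We replace it by predictable instruments and prove uniform asymptotic normality under primitive conditions. Only the tested equation has to be sparse, and the order of integration is not an input. Let there be $K$ series and $s$ non-zero coefficients in that equation, with $n=s\log(KT)=o(\sqrt T)$. In a stable system, a single coefficient is estimated with asymptotic variance at most that of least squares without augmentation. If the causing variable carries its own stochastic trend of order $d$, the coefficient on its $j$-th difference, $j<d$, can be estimated at any rate slower than $(n/T)^{d-j}$, and no uniformly normal estimator attains that rate itself. We also find the minimax separation rates, without logarithmic gaps, for roots ranging from stationarity to unity. The procedure uses exhaustive search.

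## 1. Introduction

This paper asks how precisely Granger causality can be assessed in a high-dimensional VAR with unknown integration and cointegration properties. A causal reading of predictability in the sense of Granger (1969) calls for a large conditioning set. In economics, such a set usually contains many persistent series.

Hecq, Margaritella and Smeekes (2023), HMS from now on, address this setting by combining the lag augmentation of Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996) with the double selection of Belloni et al. (2014). Their main theorems state that the resulting estimator is equivalent to an oracle lag-augmented estimator, and that their tests have $\chi^2$ limits. They allow integration up to order two, require sparsity in several auxiliary regressions, and assume high-level conditions on the first stage.

Lag augmentation estimates every coefficient at rate $T^{-1/2}$. In small systems, however, the coefficient on a regressor with its own $I(d)$ trend can be estimated at rate $T^{-d}$ (Sims et al., 1990). We determine how much of this gain survives in high dimensions.

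Write $n=s\log(KT)$. We construct an estimator that is uniformly asymptotically normal when $n=o(\sqrt T)$, and we bound its standard error in each model by the information in that model's forecast errors. For a causing variable with $d$ roots at $1-\lambda$, the optimal rate for the coefficient on its $j$-th difference, $j<d$, turns out to be
$$
\Big(\lambda+\frac nT\Big)^{d-j-1}\Big(\sqrt{\frac\lambda T}+\frac nT\Big).
$$
For the sum of the lag coefficients this gives $n/T$ in the $I(1)$ case and $(n/T)^2$ in the $I(2)$ case. Both are of smaller order than $T^{-1/2}$. The loss relative to $T^{-d}$ arises because a weak cointegrating relation can hide among the many spurious ones.

The closest result on faster inference is the IVX-desparsified lasso of Gao et al. (2024), which builds on Phillips and Magdalinos (2009). It covers stationary and non-cointegrated local-to-unity regressors. For the latter it has the IVX rate $T^{-(1+\tau)/2}$, with a fixed tuning exponent $\tau<1$. Mei and Shi (2024) give lasso estimation rates under unit roots. Chen et al. (2026) treat cointegrated regressors, with an oracle property under a minimum signal condition. We allow cointegration and higher orders of integration, need no minimum signal, and prove matching lower bounds.

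Several of our tools come from earlier work. Debiasing with predictable weights is due, for stable high-dimensional VARs, to Deshpande et al. (2023). We choose the weights by the principle behind approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005), using the multiplicative update of Cesa-Bianchi et al. (2007). Our first stage uses the small-ball method of Simchowitz et al. (2018); see Ziemann et al. (2023) for sparse autoregressions. Adding a component that is negligible under the null follows Fan et al. (2015). The lower bound is a second-moment argument in the style of Cai and Guo (2017), with a different least favourable family.

Section 2 presents the model and the procedure, Section 3 states the results, and Section 4 concludes. Appendix A proves normality, Appendix B derives the rates, and Appendix C proves the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_0$ counts non-zero entries, and $L$ is the lag operator. The positive constants $c$ and $C$ may change from line to line. A statement holds *uniformly* over a class if it holds along every sequence of processes from that class.

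## 2. Granger Causality Tests without Lag Augmentation

### 2.1 Model and Hypothesis

Let $\mathbf z_t=(y_t,x_t,\mathbf w_t')'\in\mathbb R^K$ be observed for $t=1-p,\dots,T$, and let
$$
\mathbf z_t=\mathbf A_1\mathbf z_{t-1}+\dots+\mathbf A_p\mathbf z_{t-p}+\mathbf u_t,\qquad t=1,\dots,T .
$$
The order $p$ is fixed, while $K$ may grow with $T$. Put $\mathbf A(z)=\mathbf I-\sum_i\mathbf A_iz^i$ and $\mathbf Z_t=(\mathbf z_{t-1}',\dots,\mathbf z_{t-p}')'$. The first equation reads
$$
y_t=\mathbf Z_t'\theta+u_{y,t},\qquad\text{or, stacked,}\qquad \mathbf y=\mathbf Z\theta+\mathbf u_y .
$$
Let $\beta_1,\dots,\beta_p$ be the entries of $\theta$ that belong to the lags of $x_t$. Define $b_j=\mathbf c_j'\theta$ by
$$
\sum_{i=1}^p\beta_ix_{t-i}=\sum_{j=0}^{p-1}b_j(1-L)^jx_{t-1}.
$$
In particular $b_0=\sum_i\beta_i$. Granger non-causality is the hypothesis $H_0:b_0=\dots=b_{p-1}=0$.

Let $\Gamma_h$ be the covariance matrix of the part of $\mathbf Z_t$ generated by $\mathbf u_{t-1},\dots,\mathbf u_{t-h}$. It exists whatever the roots are, increases with $h$, and is positive definite for $h\ge p$. We measure precision by
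$$
v_h(\mathbf c)=\mathbf c'\Gamma_h^{-1}\mathbf c=\sup_{\Delta\ne0}\frac{(\mathbf c'\Delta)^2}{\Delta'\Gamma_h\Delta}.
$$

### 2.2 Inference with Predictable Instruments

Let $\tilde\theta$ be a first-stage estimator and $\Delta=\tilde\theta-\theta$. Given an instrument $\zeta_t$ and a number $R>0$, the estimator $\hat\tau=\mathbf c'\tilde\theta+R^{-1}\sum_t\zeta_t(y_t-\mathbf Z_t'\tilde\theta)$ satisfies
$$
R(\hat\tau-\mathbf c'\theta)=\sum_t\zeta_tu_{y,t}+\Big[R\,\mathbf c'\Delta-\sum_t\zeta_t\mathbf Z_t'\Delta\Big].\tag{1}
$$
We want $\zeta_t$ to be predictable with average square one, so that the first term is normal. We also want the bracket to be small for every plausible $\Delta$, with $R$ as large as possible.

The inputs are a sparsity bound $s\ge1$ and a deterministic sequence $\varepsilon\to0$. Set
$$
N=KT,\quad n=s\log N,\quad m=n/\varepsilon^2,\quad T_0=\lfloor\varepsilon T\rfloor,\quad H=\lfloor\varepsilon^{12}T/n^2\rfloor,
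$$
$$
\mathcal H=\{2^iH:\ i\ge0,\ 2^iH\le\varepsilon^6T/n\}.
$$
Let $\mathcal G$ be the set of $s$-sparse vectors in $\mathbb R^{Kp}$ with entries in $N^{-1/\varepsilon}\mathbb Z\cap[-N^{1/\varepsilon},N^{1/\varepsilon}]$, and let $\mathcal D=\mathcal G-\mathcal G$. The first $T_0$ observations determine the plausible errors:
$$
\mathcal E=\Big\{\Delta\in\mathcal D:\sum_{t\le T_0}(\mathbf Z_t'\Delta)^2\le m\Big\},\qquad \hat\varrho=\max_{\Delta\in\mathcal E}|\mathbf c'\Delta| .
$$
For inference on $q$ linear combinations, the later dates are cut into $q$ consecutive segments of length $T_1=\lfloor(T-T_0)/q\rfloor$.

**Algorithm 1 (instrument for $\mathbf c$ at horizon $h$, on one segment).**

**[1]** Set $\ell=\lceil h/\varepsilon\rceil$, $W=\sqrt\ell/\varepsilon$ and $\nu=\varepsilon^{-1}\sqrt{\ell m/T}$. Cut the segment into blocks $I_1,\dots,I_J$ of length $\ell$, where $J=\lfloor T_1/\ell\rfloor$. Put $\zeta_t=0$ outside these blocks. Give each $k\in\mathcal K=\mathcal E\cup\{+,-\}$ the weight $\mu_1(k)=1/|\mathcal K|$, and set $\kappa_1=\nu/(\sqrt\ell\,\hat\varrho)$. If $\hat\varrho=0$, return $\zeta\equiv0$ and $R=1$.

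Repeat Steps [2] and [3] for $r=1,\dots,J$.

**[2]** For $t\in I_r$ let
$$
f_t(\Delta)=\mathbf Z_t'\Delta\cdot\mathbf 1\Big\{\sum_{t'\in I_r,\,t'\le t}(\mathbf Z_{t'}'\Delta)^2\le1\Big\}.
$$
Let $\zeta_t$ be the smallest minimizer over $|\zeta|\le1/\varepsilon$ of
$$
\frac{\nu\,[\mu_r(+)-\mu_r(-)]}{2W^2}\,\zeta^2-\frac{\zeta}{12W}\sum_{\Delta\in\mathcal E}\mu_r(\Delta)f_t(\Delta).
$$

**[3]** With $o_r(\Delta)=\mathbf 1\{\sum_{t\in I_r}(\mathbf Z_t'\Delta)^2>1\}$, compute
$$
\pi_r(\Delta)=\frac{\ell\kappa_r\mathbf c'\Delta-\sum_{t\in I_r}\zeta_tf_t(\Delta)-4Wo_r(\Delta)}{12W},\qquad
\pi_r(\pm)=\pm\frac{\nu}{2W^2}\sum_{t\in I_r}(\zeta_t^2-1).
$$
Writing $\Phi_r=\sum_k\mu_r(k)$, update
$$
\mu_{r+1}(k)=\mu_r(k)\frac{1+\pi_r(k)}{1+\nu^2},\qquad \kappa_{r+1}=\kappa_1\Big(\max_{i\le r+1}\Phi_i\Big)^{-\varepsilon}.
$$

**[4]** Return $(\zeta_t)$ and $R=\ell\sum_{r\le J}\kappa_r$.

The weight of $\Delta$ rises when its bracket in (1) grows, and the weights of $\pm$ rise when the average of $\zeta_t^2$ drifts from one. Step [2] minimizes the growth of the total weight. If the total still grows, the slope $\kappa_r$ is lowered. The algorithm thus finds an attainable slope without estimating $\Gamma_h$.

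**Algorithm 2 (inference on $q$ linear combinations).**

**[1]** Let $\tilde\theta$ minimize $\|\mathbf y-\mathbf Z\theta\|^2$ over $\mathcal G$, and let $\hat\sigma^2=\|\mathbf y-\mathbf Z\tilde\theta\|^2/T$.

**[2]** For each target $\mathbf c'\theta$, run Algorithm 1 on its own segment at every $h\in\mathcal H$. Call the outputs $\zeta^h_t$ and $R_h$.

**[3]** Let $\alpha_h=\varepsilon^2\sqrt{H/h}$, and let $\hat h$ maximize $\alpha_hR_h$. Put $\zeta_t^*=\zeta^H_t+\alpha_{\hat h}\zeta_t^{\hat h}$ and $R^*=R_H+\alpha_{\hat h}R_{\hat h}$. The estimator and its standard error are
$$
\hat\tau(\mathbf c)=\mathbf c'\tilde\theta+\frac1{R^*}\sum_t\zeta_t^*(y_t-\mathbf Z_t'\tilde\theta),\qquad \hat s(\mathbf c)=\frac{\hat\sigma\sqrt{T_1}}{R^*}.
$$

**[4]** To test $H_0$, take $q=p$ and the targets $b_0,\dots,b_{p-1}$. Compare $\mathrm{Wald}=\sum_j\hat\tau(\mathbf c_j)^2/\hat s(\mathbf c_j)^2$ with a $\chi^2_p$ quantile.

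**Remark 1.** The set $\mathcal D$ has $\exp(O(n/\varepsilon))$ elements, so the procedure does not run in polynomial time. The powers of $\varepsilon$ are chosen to simplify the proofs. Our aim is to establish what is statistically attainable, and we make no claim about small samples.

## 3. Theoretical Properties

We first state conditions on the process. The filtration $\mathcal F_t$ contains the history of $\mathbf z_t$, and $M\ge1$ is a fixed constant that the procedure does not use.

**Assumption 1.**

(a) **Innovations:** $\mathbb E(\mathbf u_t|\mathcal F_{t-1})=0$ and $\mathbb E(\mathbf u_t\mathbf u_t'|\mathcal F_{t-1})=\Sigma\succeq M^{-1}\mathbf I$, with $\Sigma$ non-random. For all $\mathbf a\in\mathbb R^K$ and $a\in\mathbb R$,
$$
\mathbb E[(\mathbf a'\mathbf u_t)^4|\mathcal F_{t-1}]\le M(\mathbf a'\Sigma\mathbf a)^2,\qquad \mathbb E[e^{au_{y,t}}|\mathcal F_{t-1}]\le e^{Ma^2/2}.
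$$

(b) **Polynomial growth:** $\|\mathbf A_i\|\le N^M$ for all $i$, and $\mathbb E\|\mathbf z_t\|^2\le N^M$ for $1-p\le t\le T$.

(c) **Sparsity:** $\|\theta\|_0\le s$.

**Assumption 2.** $\varepsilon\to0$ and $H\ge2p$.

Condition 1(b) admits any bounded order of integration, seasonal unit roots, near-unit roots and cointegration of any rank. Condition 1(c) restricts one equation only. The other equations, $\Sigma^{-1}$ and the projections of the lags of $x_t$ may all be dense. Assumption 2 can be met exactly when $n=o(\sqrt T)$, and then $\varepsilon$ may tend to zero arbitrarily slowly.

The moments in 1(a) exceed the $2+\delta$ moments of HMS. In return, their deviation, consistency and eigenvalue conditions are not needed. Nor do we build on their theorems, because their rate condition $T\bar s_T\bar\gamma_T/\kappa_{T,\min}\to0$ fails as printed once a stationary regressor with a non-degenerate score is present. Such a regressor forces $\bar\gamma_T\ge c$ and $\kappa_{T,\min}\le C\sqrt{\bar s_T}$.

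Our main result follows. Write $\sigma^2=\mathbb Eu_{y,t}^2$.

**Theorem 1.** *Let Assumption 2 hold, and take a fixed number $q$ of deterministic non-zero vectors $\mathbf c\in\mathbb R^{Kp}$. Uniformly over the processes satisfying Assumption 1:*

(a) *For each target,*
$$
\frac{\hat\tau(\mathbf c)-\mathbf c'\theta}{\hat s(\mathbf c)}=\frac1{\sigma\sqrt{T_1}}\sum_t\zeta_t^Hu_{y,t}+o_p(1),
$$
*and the vector of these $q$ ratios converges in distribution to $N(0,\mathbf I_q)$.*

(b) *With probability tending to one,*
$$
\hat s(\mathbf c)\le\min\left\{(1+o(1))\,\sigma\sqrt{\frac{q\,v_H(\mathbf c)}{T}},\ \ C\varepsilon^{-8}\,\frac nT\,\min_{h\in\mathcal H}\sqrt{h\,v_h(\mathbf c)}\right\}.
$$

**Remark 2.** Take $q=1$ and a stable VAR with stationary covariance $\Gamma=\operatorname{Var}(\mathbf Z_t)\succeq c\mathbf I$ and $\|\Gamma-\Gamma_H\|\to0$. Then $T\hat s(\mathbf c)^2\le(1+o_p(1))\sigma^2\mathbf c'\Gamma^{-1}\mathbf c$, which is the variance of least squares without augmentation. Suppose $\mathbf c$ concerns the lags of $x_t$ and the projections of these lags are sparse, as in HMS. Then this is also the variance of their oracle regression before the extra lags are added, and adding regressors cannot lower it.

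To turn part (b) into rates, we describe the persistence of $x_t$. Let $0\le d\le p$, $\lambda\in[0,1/2]$ and $\bar\lambda=\lambda+n/T$. Let $\mathbf g(z)=\sum_{l=0}^p\mathbf g_l(1-z)^l$ be the column of $\mathbf A(z)$ that belongs to $x_t$, with its entry in the $y$ equation set to zero.

**Assumption 3.** $\|\mathbf g_l\|\le M\bar\lambda^{(d-l)_+}$ for $l=0,\dots,p$.

For $\lambda=0$ this holds if $x_t$ enters its own equation and those of the controls only through $(1-L)^dx_t$, with bounded coefficients. It says nothing about the other columns, so the controls may be cointegrated and may drive $x_t$.

Let $\mathcal P(d,\lambda)$ be the class satisfying Assumptions 1 and 3. Let $\mathcal P^\circ(d,\lambda)$ be the subclass with $|b_l|\le M\bar\lambda^{(d-l)_+}$ for all $l$, which contains all its null models. Define
$$
r_j=\begin{cases}\bar\lambda^{\,d-j-1}\big(\sqrt{\lambda/T}+n/T\big),&j<d,\\ T^{-1/2},&j\ge d,\end{cases}
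\qquad
\tilde r_j=\begin{cases}\varepsilon^{-9d}r_j,&j<d\text{ and }\lambda H<2p,\\ r_j,&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Let Assumption 2 hold.*

(a) *Under $H_0$, $\mathrm{Wald}\xrightarrow{d}\chi^2_p$ uniformly over the processes satisfying Assumption 1.*

(b) *Uniformly over $\mathcal P^\circ(d,\lambda)$, $\hat s(\mathbf c_j)=O_p(\tilde r_j)$ for every $j$.*

(c) *Along any sequence in $\mathcal P(d,\lambda)$ with $\max_j|b_j|/\tilde r_j\to\infty$, $\mathrm{Wald}\xrightarrow{p}\infty$.*

Neither $d$ nor $\lambda$ is an input. Given any $\omega_T\to\infty$, the choice $\varepsilon=\max\{\omega_T^{-1/(18p)},(2pn^2/T)^{1/12}\}$ gives $\tilde r_j=o(\omega_Tr_j)$. The test is then consistent against $|b_j|\ge\omega_Tr_j$, for all $d$ and $\lambda$ at once. The next theorem shows that this cannot be improved.

**Theorem 3.** *Let $1\le d\le p$, $\lambda\in[0,1/2]$ and $n=o(T)$. Suppose that $3p\le s\le K^\gamma$ for a fixed $\gamma<1/2$, that $\log T=O(\log K)$, and that $M$ exceeds a constant depending on $p$. There is a null model $P_0\in\mathcal P^\circ(d,\lambda)$, in which the $K$ series are independent Gaussian autoregressions with lag polynomial $(1-(1-\lambda)L)^d$, that has the following properties.*

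(a) *For every $j$ and $\eta>0$ there is $c>0$ such that every sequence of tests satisfies*
$$
\inf\{P(\text{reject}):P\in\mathcal P^\circ(d,\lambda),\ |b_j|\ge c\,r_j\}\le P_0(\text{reject})+\eta+o(1).
$$

(b) *Let $j<d$. If statistics $\hat b$ and $\hat s>0$ satisfy $(\hat b-b_j)/\hat s\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P^\circ(d,\lambda)$, then*
$$
\frac{\hat s}{\bar\lambda^{\,d-j-1}\,n/T}\to\infty\quad\text{in }P_0\text{-probability.}
$$

When the conditions of both theorems hold, $r_j$ is therefore the minimax separation rate. At exact unit roots, a uniformly normal estimator of $b_j$, $j<d$, with standard error $O_p(a_T)$ exists **if and only if** $a_T/(n/T)^{d-j}\to\infty$. Part (b) with $d=1$ and $\lambda=1/2$ also shows that $n=o(\sqrt T)$ is necessary for normal inference at rate $T^{-1/2}$.

**Remark 3.** Let $p=d=1$ and $\rho=1-\lambda<1$. Under $P_0$, lag augmentation has standard error $T^{-1/2}$, while $v_H(\mathbf c_0)=(1-\rho^2)/(1-\rho^{2H})$. If $\lambda T/n^2\to\infty$, we can choose $\varepsilon$ with $\lambda H\to\infty$. Theorem 1 then gives $\hat s\le(1+o_p(1))\sqrt{(1-\rho^2)/T}$, the standard error of an oracle who knows all other coefficients. If $\lambda T/n^2$ is bounded, Theorem 3(b) shows that even the order of this standard error is unattainable.

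**Remark 4.** For $p>1$ the joint test spends one segment on each $b_j$. It is rate optimal, but we do not claim an optimal constant, and lag augmentation may have more power against some $T^{-1/2}$ alternatives. If the statistic $\mathrm{Wald}_{LA}$ of HMS has a $\chi_p^2$ null limit, then so does $\mathrm{Wald}_{LA}+\varepsilon\,\mathrm{Wald}$. This sum rejects whenever their test does. By the proof of Theorem 2(c), it is also consistent when $\sqrt\varepsilon\max_j|b_j|/\tilde r_j\to\infty$.

## 4. Conclusion

Uniform $\chi^2$ inference in non-stationary high-dimensional VARs does not require giving up superconsistency. Each order of integration improves the rate by a factor $s\log(KT)/T$, in place of the factor $1/T$ familiar from small systems, and no procedure does better. It remains open whether these rates can be reached in polynomial time over the same class, and whether the factor $q$ in Theorem 1(b) can be removed.

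## Appendix A. Main Theoretical Results

### A.1 Justification of the Instruments

Fix a sequence of processes satisfying Assumption 1, and take $T$ large. Constants depend only on $M$, $p$ and $q$. Rescaling $\mathbf c$ rescales $\hat\tau$ and $\hat s$ alike, so we assume $\|\mathbf c\|=1$ and write $v_h=v_h(\mathbf c)$.

Put $h^*=\lfloor T_0/m\rfloor$. From the definitions, for all $h\in\mathcal H$,
$$
\log|\mathcal D|\le6\varepsilon m,\qquad \ell\le2\varepsilon^5T/n\le h^*,\qquad \nu^2\le2\varepsilon,\qquad J\nu^2\le m/\varepsilon^2 .\tag{A.1}
$$
Also $\varepsilon^{-1}\le T^{1/12}$, and $\nu^2\le2\varepsilon^7$ when $h=H$.

We need two further facts. First, let $e$ be a linear combination of innovations dated after $t_0$, with $\mathcal F_{t_0}$-measurable coefficients. The Burkholder and Minkowski inequalities give
$$
\mathbb E(e^4|\mathcal F_{t_0})\le C\,\mathbb E(e^2|\mathcal F_{t_0})^2.\tag{A.2}
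$$
Second, $\Gamma_p=\mathcal A^{-1}(\mathbf I_p\otimes\Sigma)\mathcal A^{-1\prime}$, where $\mathcal A$ is block triangular Toeplitz with blocks $\mathbf I,-\mathbf A_1,\dots,-\mathbf A_{p-1}$. Hence $v_h\le v_p\le M(1+pN^M)^2\le N^C$.

Let $\theta^\circ\in\mathcal G$ be $\theta$ rounded to the grid, and let $\tilde\Delta=\tilde\theta-\theta^\circ\in\mathcal D$. By Assumption 1(b), for every fixed $C$,
$$
\|\theta-\theta^\circ\|+\|\mathbf Z(\theta-\theta^\circ)\|=o_p(N^{-C}).\tag{A.3}
$$

**Lemma A.1.** *With probability tending to one, $\|\mathbf Z\tilde\Delta\|^2\le m$. Moreover $\hat\sigma/\sigma\xrightarrow{p}1$.*

*Proof.* For each $\Delta$, the variable $\exp\{\Delta'\mathbf Z'\mathbf u_y/(4M)-\|\mathbf Z\Delta\|^2/(32M)\}$ has mean at most one. By a union bound, with probability at least $1-e^{-\varepsilon m}$,
$$
\Delta'\mathbf Z'\mathbf u_y\le\|\mathbf Z\Delta\|^2/8+28M\varepsilon m\qquad\text{for all }\Delta\in\mathcal D .
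$$
The estimator $\tilde\theta$ fits at least as well as $\theta^\circ$. So when $\|\mathbf Z(\theta-\theta^\circ)\|\le1$,
$$
\|\mathbf Z\tilde\Delta\|^2\le2\tilde\Delta'\mathbf Z'\mathbf u_y+2\|\mathbf Z\tilde\Delta\|\le\tfrac12\|\mathbf Z\tilde\Delta\|^2+56M\varepsilon m+4 .
$$
This proves the first claim. The second follows from $m=o(T)$, $\sigma^2\in[M^{-1},M]$ and $\|\mathbf u_y\|^2/T-\sigma^2\xrightarrow{p}0$. ∎

**Lemma A.2.** *There is an event $\Omega_0\in\mathcal F_{T_0}$, with probability tending to one, on which for all $h\in\mathcal H$*
$$
\max_{\Delta\in\mathcal E}\ell\,\Delta'\Gamma_\ell\Delta\le\nu^2,\qquad v_h^{-1/2}\le\kappa_1\le N^C.
$$

*Proof.* Fix $\Delta\in\mathcal D\setminus\{0\}$, and cut the first $T_0$ dates into blocks of length $2h^*$. There are at least $m/3$ complete blocks, and they cover at least $T_0/2$ dates.

Let $S$ be the sum of $(\mathbf Z_t'\Delta)^2$ over the second half of a block. Conditionally on the past at the start of the block, $\mathbb ES\ge h^*\Delta'\Gamma_{h^*}\Delta$. By (A.2) and Minkowski's inequality, $\mathbb ES^2\le C(\mathbb ES)^2$. The Paley–Zygmund inequality therefore gives $S\ge h^*\Delta'\Gamma_{h^*}\Delta/2$ with conditional probability at least $c$. By the Azuma–Hoeffding inequality,
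$$
\sum_{t\le T_0}(\mathbf Z_t'\Delta)^2\ge cT_0\,\Delta'\Gamma_{h^*}\Delta
$$
except with probability $e^{-cm}$. By (A.1), this holds for all $\Delta\in\mathcal D$ with probability tending to one.

For $\Delta\in\mathcal E$ we then have $\Delta'\Gamma_{h^*}\Delta\le Cm/T_0\le m/(\varepsilon^2T)$. Since $\ell\le h^*$, this is the first claim. Since $h\le\ell$, it implies $\hat\varrho\le\sqrt{v_h}\,\nu/\sqrt\ell$, that is, $\kappa_1\ge v_h^{-1/2}$.

Finally, some coordinate of $\mathbf c$ has modulus at least $(Kp)^{-1/2}$. Take the grid vector supported on that coordinate with entry in $[N^{-M-1},2N^{-M-1}]$. By Markov's inequality it lies in $\mathcal E$ with probability tending to one. Then $\hat\varrho\ge N^{-M-2}$, so $\kappa_1\le N^C$. ∎

For a block $I_r$, write $\xi_r(\Delta)=(\mathbf Z_t'\Delta)_{t\in I_r}$. The instrument on a block has norm at most $W$, and $|\ell\kappa_r\mathbf c'\Delta|\le\nu\sqrt\ell\le\nu W$ for $\Delta\in\mathcal E$. Hence
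$$
|\pi_r(\Delta)|\le\frac{\nu+5\min\{1,\|\xi_r(\Delta)\|\}}{12}\le\frac12,\qquad|\pi_r(\pm)|\le\frac\nu2 .\tag{A.4}
$$
In particular, all weights are positive and $\Phi_{r+1}\le\frac32\Phi_r$.

Let $\mathbb E_r$ denote expectation given the past at the date just before $I_r$. The next lemma is the key step. It shows that the total weight stops growing once the slope is small enough.

**Lemma A.3.** *Let $\kappa^*=(1-\varepsilon)^2v_h^{-1/2}$. On $\Omega_0\cap\{\kappa_r\le\kappa^*\}$ we have $\mathbb E_r\Phi_{r+1}\le\Phi_r$.*

*Proof.* It suffices to show that $\mathbb E_r\sum_k\mu_r(k)\pi_r(k)\le\nu^2\Phi_r$. Step [2] minimizes this sum date by date, and $f_t$ and $o_r$ do not depend on the instrument. So we may replace $\zeta_t$ by any random variables $\zeta_t^\circ$ with $|\zeta_t^\circ|\le1/\varepsilon$.

*The comparison instrument.* Let $\bar\Delta=\sum_{\Delta\in\mathcal E}\mu_r(\Delta)\Delta$. On the first $h$ dates of the block, and on all dates if $\bar\Delta=0$, let the $\zeta^\circ_t$ be auxiliary independent random signs.

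On the other dates, $\bar\Delta'(\mathbf Z_t-\mathbb E_r\mathbf Z_t)$ has conditional variance at least $\bar\Delta'\Gamma_h\bar\Delta\ge(\mathbf c'\bar\Delta)^2/v_h$. Let $g_t$ be this variable scaled to conditional variance one. Clip $g_t$ at $\pm1/(4\varepsilon)$, then centre and scale it conditionally, and call the result $\zeta_t^\circ$. By (A.2), clipping changes $g_t$ by at most $C\varepsilon$ in conditional $L^2$. Hence $|\zeta_t^\circ|\le1/\varepsilon$ and
$$
\mathbb E_r\zeta_t^\circ g_t=1-\tfrac12\mathbb E_r(\zeta_t^\circ-g_t)^2\ge1-\varepsilon .
$$
On all dates $\mathbb E_r\zeta_t^\circ=0$ and $\mathbb E_r\zeta_t^{\circ2}=1$, so the terms $k=\pm$ have mean zero. Since $\ell-h\ge(1-\varepsilon)\ell$,
$$
\mathbb E_r\sum_{t\in I_r}\zeta_t^\circ\mathbf Z_t'\bar\Delta\ \ge\ \ell\kappa^*|\mathbf c'\bar\Delta|\ \ge\ \ell\kappa_r\mathbf c'\bar\Delta.\tag{A.5}
$$

*The effect of truncation.* Fix $\Delta\in\mathcal E$ and write $\xi_r(\Delta)=\bar\xi+e$ with $\bar\xi=\mathbb E_r\xi_r(\Delta)$. By Lemma A.2, $\mathbb E_r\|e\|^2\le\nu^2$. Put
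$$
U=\sum_{t\in I_r}\zeta_t^\circ\mathbf Z_t'\Delta,\qquad Y=\sum_{t\in I_r}\zeta_t^\circ f_t(\Delta)+4Wo_r(\Delta).
$$
If $o_r(\Delta)=0$, then $Y=U\ge-W$. If $o_r(\Delta)=1$, then $Y\ge3W$. We claim that
$$
\mathbb E_rY\ge\mathbb E_rU-W\nu^2/4.\tag{A.6}
$$

Suppose first that $\|\bar\xi\|\le2$. Then $U\le W(2+\|e\|)\le3W+W\|e\|^2/4$. So $Y\ge U-W\|e\|^2/4$ for either value of $o_r(\Delta)$, and (A.6) follows.

Suppose next that $\|\bar\xi\|>2$. Then $o_r(\Delta)=0$ requires $\|e\|>1$, which has conditional probability at most $\nu^2$. Hence $\mathbb E_rY\ge W(3-4\nu^2)\ge W\nu$. Because $\zeta^\circ$ is centred, $\mathbb E_rU=\mathbb E_r\,\zeta^{\circ\prime}e\le W\nu$, and (A.6) follows again.

Now multiply (A.6) by $\mu_r(\Delta)$, sum over $\Delta$ and use (A.5). This gives $\mathbb E_r\sum_k\mu_r(k)\pi_r(k)\le\nu^2\Phi_r/48$. ∎

**Lemma A.4.**

(a) *With probability tending to one, for all $h\in\mathcal H$ and all $\Delta\in\mathcal D$ with $\|\mathbf Z\Delta\|^2\le m$,*
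$$
\Big|R_h\mathbf c'\Delta-\sum_t\zeta_t^h\mathbf Z_t'\Delta\Big|\le C\varepsilon^{-11/2}n\sqrt h .
$$

(b) $T_1^{-1}\sum_t(\zeta_t^H)^2\xrightarrow{p}1$.

(c) *For any deterministic sequence $h\in\mathcal H$, $R_h\ge(1-o(1))T_1v_h^{-1/2}$ with probability tending to one.*

*Proof.* Condition on $\mathcal F_{T_0}$, work on $\Omega_0$, and fix $h$. Put $\Theta=(\kappa_1/\kappa^*)^{1/\varepsilon}>1$. As long as $\kappa_r>\kappa^*$, we have $\max_{i\le r}\Phi_i<\Theta$. At the first $r$ with $\kappa_r\le\kappa^*$, if there is one, $\Phi_r\le\frac32\Theta$.

The slopes never increase, so from then on $\Phi_r$ is a positive supermartingale by Lemma A.3. The maximal inequality gives
$$
P\Big(\max_{r\le J+1}\Phi_r>\frac{3\Theta}{2a}\ \Big|\ \mathcal F_{T_0}\Big)\le a,\qquad0<a<1.\tag{A.7}
$$
Take $a=\varepsilon$. With probability at least $1-\varepsilon$, every $\kappa_r$ is at least $(2\varepsilon/3)^\varepsilon\kappa^*$. Since $J\ell\ge T_1-\ell=(1-o(1))T_1$, this proves (c).

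Next take $a=1/N$. We have $\log\Theta\le C\varepsilon^{-1}\log N=o(m)$ and $|\mathcal H|=O(\log T)$. So with probability tending to one, $\Phi_{J+1}\le e^m$ for all $h\in\mathcal H$. Use $\mu_{J+1}(k)\le\Phi_{J+1}$ and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For every $k\in\mathcal K$,
$$
\sum_r\pi_r(k)\le m+\log|\mathcal K|+J\nu^2+\sum_r\pi_r(k)^2 .
$$
If $\|\mathbf Z\Delta\|^2\le m$, then $\Delta\in\mathcal E$. For such $k=\Delta$, and for $k=\pm$, (A.1) and (A.4) now yield
$$
\sum_r\pi_r(k)\le Cm/\varepsilon^2.\tag{A.8}
$$

On block $r$, replacing $f_t(\Delta)$ by $\mathbf Z_t'\Delta$ changes $\sum_t\zeta_tf_t(\Delta)$ by at most $W\|\xi_r(\Delta)\|o_r(\Delta)\le W\|\xi_r(\Delta)\|^2$. Also $o_r(\Delta)\le\|\xi_r(\Delta)\|^2$. Therefore
$$
R_h\mathbf c'\Delta-\sum_t\zeta^h_t\mathbf Z_t'\Delta\le12W\sum_r\pi_r(\Delta)+5Wm\le CWm/\varepsilon^2\le C\varepsilon^{-11/2}n\sqrt h .
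$$
Applying this to $-\Delta$ as well proves (a).

For $h=H$ and $k=\pm$, (A.8) gives
$$
\Big|\sum_t(\zeta_t^H)^2-J\ell\Big|\le\frac{CW^2m}{\nu\varepsilon^2}=\frac{C\nu T}{\varepsilon^2}\le C\varepsilon^{3/2}T,
$$
which proves (b). ∎

### A.2 Proofs of Main Results

*Proof of Theorem 1.* Apply identity (1) with $\zeta^*$ and $R^*$. By (A.3), $R^*\le N^C$ and $|\zeta_t^*|\le2/\varepsilon$, we may replace $\tilde\theta-\theta$ by $\tilde\Delta$ at a cost of $o_p(1)$. By Lemmas A.1 and A.4(a), with probability tending to one the bracket is then at most
$$
C\varepsilon^{-11/2}n\big(\sqrt H+\alpha_{\hat h}\sqrt{\hat h}\big)\le C\varepsilon^{-11/2}n\sqrt H\le C\sqrt{\varepsilon T}
$$
in modulus. Each $\zeta_t^h$ is $\mathcal F_{t-1}$-measurable and bounded by $1/\varepsilon$. Hence
$$
\mathbb E\max_{h\in\mathcal H}\Big(\alpha_h\sum_t\zeta_t^hu_{y,t}\Big)^2\le\frac{MT}{\varepsilon^2}\sum_{h\in\mathcal H}\alpha_h^2\le2M\varepsilon^2T .
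$$
It follows that
$$
R^*\big(\hat\tau(\mathbf c)-\mathbf c'\theta\big)=\sum_t\zeta_t^Hu_{y,t}+o_p(\sqrt T).
$$
Together with $\hat\sigma/\sigma\xrightarrow{p}1$, this is the expansion in (a).

The $q$ normalized sums form a vector martingale whose components use disjoint dates. Its conditional covariance matrix is diagonal, and it tends to $\mathbf I_q$ in probability by Lemma A.4(b). The sum of the fourth moments of its increments is at most $C\varepsilon^{-4}/T\to0$. A martingale array with a constant limiting conditional variance that satisfies Lyapunov's condition is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). With the Cramér–Wold device, this proves (a).

The first bound in (b) follows from $R^*\ge R_H$, Lemma A.4(c) and $T_1=(1-o(1))T/q$. For the second, let $h$ minimize $hv_h$ over $\mathcal H$. Then $R^*\ge\alpha_hR_h$. By Lemma A.4(c) and $H\ge\varepsilon^{12}T/(2n^2)$,
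$$
\hat s(\mathbf c)\le C\varepsilon^{-2}\sqrt{\frac{hv_h}{HT}}\le C\varepsilon^{-8}\frac nT\sqrt{hv_h}.\qquad∎
$$

## Appendix B. Verification of the Rates

Write $\|b\|_h=\max_l|b_l|h^{-l}$.

**Lemma B.1.** *In $\mathcal P(d,\lambda)$, for $2p\le h\le(2p+1)/\bar\lambda$ and $0\le j<p$,*
$$
\sqrt{v_h(\mathbf c_j)}\le Ch^{j+1/2}\big(h^{-d}+\|b\|_h\big).
$$

*Proof.* Let $\Delta\in\mathbb R^{Kp}$ have blocks $\Delta_1,\dots,\Delta_p$. Put $\Delta(z)=\sum_i\Delta_iz^{i-1}$, and define the formal power series $\psi(z)'=\Delta(z)'\mathbf A(z)^{-1}$. Then
$$
\Delta'\Gamma_h\Delta=\sum_{k<h}\psi_k'\Sigma\psi_k\ge M^{-1}\sum_{k<h}\|\psi_k\|^2 .
$$
Let $\mathbf e_x$ select $x_t$, and expand $\mathbf A(z)\mathbf e_x=\sum_{l\le p}\mathbf a_l(1-z)^l$. This column equals $\mathbf g(z)$ except in the $y$ equation, where it is $-z\sum_lb_l(1-z)^l$. By Assumption 3 and $\bar\lambda h\le2p+1$,
$$
\sum_l\|\mathbf a_l\|h^{-l}\le C\big(h^{-d}+\|b\|_h\big).
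$$

Fix a smooth function $\chi$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put $F(t)=(-1)^j\binom tj\chi(t/h)$, and let $\mathcal L$ be the linear functional on power series with $\mathcal L(z^k)=F(k)$. On polynomials of degree below $p$, $\mathcal L$ returns the coefficient of $(1-z)^j$. Therefore
$$
\mathbf c_j'\Delta=\mathcal L\big(\Delta(z)'\mathbf e_x\big)=\mathcal L\big(\psi(z)'\mathbf A(z)\mathbf e_x\big)=\sum_{k,l}\psi_k'\mathbf a_l\,\mathcal L\big(z^k(1-z)^l\big).
$$
Up to sign, the last factor is the $l$-th forward difference of $F$ at $k$. It vanishes for $k\ge h$, and otherwise it is at most $\sup_{t\ge0}|F^{(l)}(t)|\le Ch^{j-l}$ in modulus. The Cauchy–Schwarz inequality in $k$ completes the proof. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1(a).

Theorem 1(b), the monotonicity of $v_h$ and Lemma B.1 give, with probability tending to one,
$$
\hat s(\mathbf c_l)\le C\delta_hh^l\big(h^{-d}+\|b\|_h\big)\qquad\text{for all }l.\tag{B.1}
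$$
Here $h$ is any deterministic horizon allowed in Lemma B.1. We may take $\delta_h=\sqrt{h/T}$ if $h\le H$, and $\delta_h=\varepsilon^{-8}nh/T$ if $h\in\mathcal H$.

For each $j$ we choose $h$ as follows.

- If $j\ge d$, take $h=2p$ and the first form of $\delta_h$.
- If $j<d$ and $\lambda H\ge2p$, take $h=\lfloor2p/\lambda\rfloor\le H$ and the first form. Then $\delta_hh^{j-d}\le C\lambda^{d-j-1}\sqrt{\lambda/T}$.
- If $j<d$ and $\lambda H<2p$, take the largest $h\in\mathcal H$ not exceeding $\min\{2p/\lambda,\varepsilon^9T/n\}$, and the second form. This minimum is at least $H$, so $h$ is at least half of it. Then $\delta_hh^{j-d}\le C\varepsilon^{-8}(n/T)(\varepsilon^{-9}\bar\lambda)^{d-j-1}$.

In each case $h$ is allowed in Lemma B.1, $\delta_h\le\varepsilon$, and $\delta_hh^{j-d}\le C\tilde r_j$. In $\mathcal P^\circ(d,\lambda)$ we have $\|b\|_h\le Ch^{-d}$, so (B.1) proves (b).

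For (c), let $j$ maximize $|b_j|/\tilde r_j$, take the corresponding $h$, and let $l$ attain $\|b\|_h$. Since $\|b\|_h\ge|b_j|h^{-j}$, (B.1) gives
$$
\frac{\hat s(\mathbf c_l)}{|b_l|}\le C\Big(\frac{\delta_hh^{-d}}{\|b\|_h}+\delta_h\Big)\le C\Big(\frac{\tilde r_j}{|b_j|}+\varepsilon\Big)\to0 .
$$
By Theorem 1(a), the $l$-th term of the Wald statistic diverges. ∎

## Appendix C. Proof of Theorem 3

We construct alternatives in which $y_t+x_t$ adjusts towards a sparse combination of the controls, while its marginal law stays exactly as under the null. Constants may now also depend on $\gamma$ and on the bound for $\log T/\log K$.

**Step 1: a spectral identity.** Put $k=\lfloor s/d\rfloor-2\ge s/(4d)$, $\gamma_0=1/2-\gamma$ and
$$
\varpi=\frac{\gamma_0k\log K}{dT},\qquad\text{so that}\qquad c\,\frac nT\le\varpi\le\frac nT .
$$
Let $\rho=1-\lambda$, $\rho_1=\rho e^{-\varpi}$ and $\varsigma^2=e^{-d\varpi}$. Define $\phi(z)=(1-\rho z)^d$ and $a(z)=(1-\rho_1z)^d$. On the unit circle,
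$$
|1-\rho_1z|^2=e^{-\varpi}|1-\rho z|^2+(1-e^{-\varpi})(1-\rho\rho_1).
$$
Thus $|a|^2-\varsigma^2|\phi|^2$ is a positive cosine polynomial of degree at most $d-1$. By the Fejér–Riesz theorem, there is a real polynomial $\vartheta$ of degree at most $d-1$ with
$$
\vartheta(z)\vartheta(1/z)+\varsigma^2\phi(z)\phi(1/z)=a(z)a(1/z).\tag{C.1}
$$
We have $|\vartheta|\le2^d$ on the unit disc. Evaluating (C.1) at $z=1/\rho$ therefore gives $|\vartheta(1/\rho)|\ge c\varpi^{2d}$.

**Step 2: a hidden pair.** Let $(\eta_t)$ and $(e_t)$, $t\in\mathbb Z$, be independent standard Gaussian white noises. By (C.1),
$$
\chi_t=a(L)^{-1}\big[\vartheta(L)\eta_{t-1}+\varsigma\phi(L)e_t\big]
$$
is also standard Gaussian white noise. Let $x^+$ and $\xi^0$ be the two-sided solutions of $\phi(L)x^+=\chi$ and $\phi(L)\xi^0=\eta$ that vanish at $t=1-d,\dots,0$. Then
$$
D_t=a(L)x^+_t-\vartheta(L)\xi^0_{t-1}-\varsigma e_t
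$$
satisfies $\phi(L)D=0$.

The kernel of $\phi(L)$ has dimension $d$, and we use the values at $t=1-d,\dots,0$ as its coordinates. On this kernel, $L\vartheta(L)$ has bounded norm and the single eigenvalue $\vartheta(1/\rho)/\rho$. Its inverse therefore has norm at most $C\varpi^{-2d^2}$.

Let $\xi^1$ be the element of the kernel with $\vartheta(L)\xi^1_{t-1}=D_t$, and put $\xi=\xi^0+\xi^1$. Then
$$
\phi(L)\xi_t=\eta_t,\qquad a(L)x_t^+=\vartheta(L)\xi_{t-1}+\varsigma e_t,\qquad\phi(L)x_t^+=\chi_t.\tag{C.2}
$$
The initial values $\xi_{1-d},\dots,\xi_0$ are centred Gaussian and depend only on shocks dated $t\le0$. Their variances are at most $CT^{4d^2}$. Values before date $1-d$ do not enter (C.2) for $t\ge1$, so we reset them to zero.

**Step 3: the models.** Let $\tilde{\mathbf w}$ consist of $K-2$ independent copies of the process $\xi$. Let $x^-$ solve $\phi(L)x_t^-=e_t^-$ from zero initial values, where $e^-$ is standard Gaussian white noise. Take $\tilde{\mathbf w}$, $x^-$ and $(x^+,\xi)$ to be independent, and set
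$$
y_t=\frac{x_t^++x_t^-}{\sqrt2},\qquad x_t=\frac{x_t^+-x_t^-}{\sqrt2}.
$$
Under $P_0$, let $\mathbf w=\tilde{\mathbf w}$. All $K$ series are then independent autoregressions with polynomial $\phi$, and $P_0\in\mathcal P^\circ(d,\lambda)$.

For a $k$-sparse unit vector $\mathbf v$, define $P_{\mathbf v}$ by $\mathbf w=\mathbf v\xi+(\mathbf I-\mathbf v\mathbf v')\tilde{\mathbf w}$. By rotation invariance, $\mathbf w$ has the same law as under $P_0$, and $\mathbf v'\mathbf w=\xi$. By (C.2), $P_{\mathbf v}$ is a Gaussian VAR whose innovation covariance has eigenvalues $1$ and $\varsigma^2$. Its first equation is
$$
\frac{a(L)+\phi(L)}2\,y_t=\frac{\phi(L)-a(L)}2\,x_t+\frac{\vartheta(L)\mathbf v'\mathbf w_{t-1}+\varsigma e_t+e_t^-}{\sqrt2}.
$$
This equation has at most $(k+2)d\le s$ non-zero coefficients. Its causal coefficients $b_j^*$ do not depend on $\mathbf v$, and they satisfy
$$
\sum_jb_j^*(1-z)^j=-\frac{\rho-\rho_1}2\sum_{i=0}^{d-1}(1-\rho z)^i(1-\rho_1z)^{d-1-i}.
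$$
Now $1-\rho z=\lambda+\rho(1-z)$ and $1-\rho_1z=(1-\rho_1)+\rho_1(1-z)$, with $1-\rho_1\asymp\bar\lambda$ and $\rho-\rho_1\asymp n/T$. All these coefficients are non-negative, so nothing cancels, and
$$
-b_j^*\asymp\bar\lambda^{\,d-j-1}\,n/T\qquad(j<d).\tag{C.3}
$$
The column $\mathbf g(z)$ equals $\frac12(a(z)+\phi(z))\mathbf e_x$, which satisfies Assumption 3. All second moments are polynomial in $N$. Hence $P_{\mathbf v}\in\mathcal P^\circ(d,\lambda)$ for $M$ large enough.

**Step 4: the mixture is close to $P_0$.** Form $k$ disjoint groups of $G=\lfloor(K-2)/k\rfloor$ controls. Choose one control uniformly from each group, and give it the entry $k^{-1/2}$ in $\mathbf v$. Let $\bar P$ be the average of the resulting laws $P_{\mathbf v}$.

The data are equivalent to $(\mathbf w,x^-,\chi)$, where $\chi=(\chi_1,\dots,\chi_T)'$. Under $P_0$, $\chi\sim N(0,\mathbf I)$ is independent of $(\mathbf w,x^-)$. Under $P_{\mathbf v}$, (C.2) gives
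$$
\chi=\mathbf Q\,(\mathbf v'\mathbf w_t)_{1-d\le t\le T}+\varsigma\mathbf U(e_1,\dots,e_T)' .
$$
Here $\mathbf Q$ and $\mathbf U$ do not depend on $\mathbf v$, and $\mathbf U$ is triangular with unit diagonal. The shocks $e_1,\dots,e_T$ are independent of $(\mathbf w,x^-)$.

Since $\chi$ has covariance $\mathbf I$, the first term has covariance $\mathbf I-\varsigma^2\mathbf U\mathbf U'$. The eigenvalues $\Lambda_i\in[0,1)$ of this matrix satisfy
$$
\prod_i(1-\Lambda_i)=\varsigma^{2T}=K^{-\gamma_0k}.
$$
Pass to its eigenbasis. Given $\mathbf w$, the coordinates $\chi_i$ are independent $N(\sqrt{\Lambda_i}\,g_i^{\mathbf v},1-\Lambda_i)$ under $P_{\mathbf v}$. For $\Lambda_i>0$, the $g_i^{\mathbf v}$ are independent standard normal variables, linear in $\mathbf w$. For a second vector $\tilde{\mathbf v}$, their covariances are $\operatorname{Cov}(g_i^{\mathbf v},g_{i'}^{\tilde{\mathbf v}})=\iota\,\mathbf 1\{i=i'\}$, where $\iota=\mathbf v'\tilde{\mathbf v}\in[0,1]$.

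By Mehler's formula, with Hermite polynomials $He_l$,
$$
\frac{dP_{\mathbf v}}{dP_0}=\prod_{i:\Lambda_i>0}\ \sum_{l\ge0}\frac{\Lambda_i^{l/2}}{l!}He_l(\chi_i)He_l(g_i^{\mathbf v}).
$$
Orthogonality of these polynomials, and the inequality $(1-\Lambda)^\iota\le1-\iota\Lambda$, give
$$
\mathbb E_0\Big[\frac{dP_{\mathbf v}}{dP_0}\frac{dP_{\tilde{\mathbf v}}}{dP_0}\Big]=\prod_i(1-\iota\Lambda_i)^{-1}\le K^{\gamma_0k\iota}.
$$
For independent draws of $\mathbf v$ and $\tilde{\mathbf v}$, the overlap $k\iota$ is binomial with parameters $k$ and $1/G$. Therefore
$$
\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2\le\Big(1+\frac{K^{\gamma_0}}G\Big)^k\le\exp\big(4K^{\gamma-1/2}\big)\to1 .
$$
The total variation distance between $\bar P$ and $P_0$ thus tends to zero.

**Step 5: proof of (a).** For $j<d$,
$$
r_j\le C\max\Big\{\bar\lambda^{\,d-j-1}n/T,\ \big(\lambda^{2(d-j)-1}/T\big)^{1/2}\Big\}.
$$
When the first term is the larger, (C.3) and Step 4 prove the claim.

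Otherwise, and also when $j\ge d$, change $P_0$ only by adding $b(1-L)^jx_{t-1}$ to the first equation. The Kullback–Leibler divergence from $P_0$ is
$$
\frac{b^2}2\sum_t\mathbb E_0\big[(1-L)^jx_{t-1}\big]^2\le Cb^2T\int_{-\pi}^\pi(\lambda^2+\omega^2)^{j-d}\,d\omega .
$$
The integral is at most $C\lambda^{1-2(d-j)}$ for $j<d$, and at most $C$ for $j\ge d$. With $b=cr_j$ and $c$ small, this alternative lies in $\mathcal P^\circ(d,\lambda)$. By Pinsker's inequality, it is within total variation distance $\eta$ of $P_0$.

**Step 6: proof of (b).** Put $V=\hat b/\hat s$. Under $P_0$, $V\xrightarrow{d}N(0,1)$. By uniformity, $V+|b_j^*|/\hat s\xrightarrow{d}N(0,1)$ under $\bar P$, and by Step 4 also under $P_0$. Hence
$$
\mathbb E_0\big[\arctan\big(V+|b_j^*|/\hat s\big)-\arctan V\big]\to0 .
$$
The integrand is non-negative and $V$ is tight. It follows that $|b_j^*|/\hat s\to0$ in $P_0$-probability. By (C.3), this is the claim. ∎
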